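\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\mb}{mb}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

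\title{A head size dichotomy for scoring discrete\\ maximal ancestral graph models by entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Evans proposed to score a \emph{maximal ancestral graph} (MAG) by a sum $s$ of conditional mutual informations, in place of the maximized likelihood. We determine for which head sizes this substitution is safe. Variables have finite state spaces, and the model of a MAG consists of all distributions, positive or not, that satisfy its conditional independences. If no head has more than two vertices and there are $b$ bidirected edges, then the Kullback--Leibler divergence $\Delta$ from any distribution to the model satisfies $s/(b+1)\le\Delta\le(b+1)s+b\sqrt{2s}$. A closed-form fit achieves the upper bound. Conversely, take any MAG with a head of three or more vertices. By adding unconfounded covariates of bounded degree, we obtain $n$-vertex MAGs and pairs of binary distributions whose entropies all agree to within $2^{-\Omega(n)}$, although one lies in the model and the other is at total variation distance at least $1/32$ from it. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time procedure can decide from samples whether deleting an edge from a correct graph of this kind keeps it correct or moves it that far from the truth.
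\end{abstract}

\section{Introduction}

Score-based causal discovery compares graphs by how well their models fit the data. For a directed acyclic graph (DAG) the fit has a closed form: the Kullback--Leibler divergence from a distribution to the model is a sum of conditional mutual informations, one for each vertex. This is why the Bayesian information criterion (BIC) is cheap enough to use in a greedy search \citep{chickering}. With hidden confounders one uses the \emph{maximal ancestral graphs} (MAGs) of \citet{rs02}. The closed form is then lost, and the likelihood is maximized by iterative methods \citep{drton,er10}.

\citet{fast} avoid this step. They add up the conditional mutual informations of a short list of independences that defines the model, and use the sum $s_\G$ where BIC uses the divergence $\Delta_\G$ to the model. The list can be built in polynomial time when the \emph{heads} of the graph have bounded size. Their score is consistent, essentially because $s_\G$ and $\Delta_\G$ vanish on the same distributions. This leaves open whether a graph with a small score fits well, which is what one needs at any given sample size.

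We show that the answer changes between head sizes two and three. Throughout, state spaces are finite and models include distributions with zeros. If heads have at most two vertices and $\G$ has $b$ bidirected edges, then every distribution satisfies
\[
\frac{s_\G}{b+1}\;\le\;\Delta_\G\;\le\;(b+1)s_\G+b\sqrt{2s_\G}
\]
(Theorem~\ref{thm:main}). The constants do not depend on the state spaces or on the sizes of districts, and no positivity or faithfulness is assumed. For $b=0$ this is the identity for DAGs.

Every larger head destroys such a comparison once unconfounded covariates may be added to the graph. The score can then be exponentially small in the number of vertices while the distance to the model stays constant, with binary variables and bounded degree. A different function of the entropies does not help, unless they are known to exponential accuracy (Theorem~\ref{thm:twins}). Nor does any other polynomial-time use of the data, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}).

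\subsection{Past work on entropy scores and approximate independence}

Scores for MAGs that are linear in entropies were introduced by \citet{andrews} and \citet{imsets}; see also \citet{lagrange}. \citet{imsets} call a MAG \emph{simple} if its heads have at most two vertices. They prove that the standard imset of a simple MAG defines its model and gives a consistent score. That guarantee is asymptotic, for a fixed graph and distribution. \citet{kenig} bounds the conditional mutual informations implied by a graph in terms of the defining ones. This does not by itself give a nearby distribution in which they all vanish.

The closest mathematical work concerns non-signalling strategies in games. For two players, \citet{holenstein} shows that an approximately non-signalling strategy is close to an exact one. A two-player strategy whose marginals are only bounded above by non-signalling ones can be increased to an exact one \citep{ito,lw}. Section~\ref{sec:simple} borrows this idea of trimming and completing. The new work is to carry it through all the nested districts of a MAG with a loss linear in $b$, and to control the result in divergence. Three players are known to behave differently \citep{hy}. The three-variable core of our construction in Section~\ref{sec:large} is a variant of the anticorrelation game \citep{arv,lw}, and the encoding of a formula in a DAG goes back to \citet{cooper}. What we add is a way of forcing every nearby Markov distribution to give positive probability to an event that may be exponentially rare.

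Section~\ref{sec:pre} fixes notation. Section~\ref{sec:simple} compares the two scores on simple MAGs and derives finite-sample guarantees. Section~\ref{sec:large} treats larger heads, and Section~\ref{sec:end} discusses the limits of the results.

\section{Preliminary}\label{sec:pre}

\subsection{MAGs}

Graphs have directed and bidirected edges and no directed cycles. Unless vertices are given other names, they are $V=[n]=\{1,\dots,n\}$, numbered in a topological order. We write $\pa$ and $\an$ for parents and ancestors, each vertex being its own ancestor, and $W-v$ for $W\setminus\{v\}$. A set $A$ is \emph{ancestral} if $\an(A)=A$. The \emph{districts} of $W\subseteq V$ are the connected components of the bidirected edges inside $W$. We denote the set of them by $\D(W)$, and put $\bar D=D\cup\pa(D)$. If $v$ has no children in an ancestral set $A$ and lies in $D\in\D(A)$, its \emph{Markov blanket} is $\mb(v,A)=\bar D-v$.

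A path is \emph{inducing} if each interior vertex is a collider and an ancestor of an endpoint. A graph is a MAG if no bidirected edge joins a vertex to one of its ancestors, and no inducing path joins two nonadjacent vertices. We use m-separation as in \citet{rs02}. In particular, every vertex on a path that is m-connecting given $C$ is an ancestor of $C$ or of an endpoint.

Vertex $v$ carries a variable with finite state space $\X_v$, where $|\X_v|\ge2$, and we use the same name for both. The margin of $P$ on $A$ is $P_A$. The model $\M(\G)$ consists of all distributions on $\X_V$ in which every m-separation of $\G$ is a conditional independence.

\begin{lemma}\label{lem:factor}
Suppose that for every ancestral set $A$, the margin $Q_A$ is a product of nonnegative functions of $x_{\bar D}$, one for each $D\in\D(A)$. Then $Q\in\M(\G)$.
\end{lemma}
\begin{proof}
If $v$ has no children in $A$, then $x_v$ occurs only in the factor of its own district $D$. Hence $v\indep A\setminus\bar D\mid\mb(v,A)$. This is the ordered local Markov property, which implies the global one \citep{r03}.
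\end{proof}

\subsection{Heads and tails}

\begin{definition}
An \emph{ancestral district} is a district of some ancestral set. The \emph{head} of an ancestral district $D$ is the set $H=\head(D)$ of its vertices that have no other descendant in $D$. The corresponding \emph{tail} is $\tail(H)=\bar D\setminus H$. A MAG is \emph{simple} if every head has at most two vertices.
\end{definition}

These are the usual heads and tails: $D$ is recovered from $H$ as the district of $\an(H)$ that contains it. If $h\in\head(D)$, then $h$ has no children in $\an(D)$. So each $E\in\D(D-h)$ is again an ancestral district, and $\bar E\subseteq\bar D-h$.

The \emph{parametrizing sets} $\Sset(\G)$ are the sets $S$ with $H\subseteq S\subseteq H\cup\tail(H)$ for some head $H$. The model has dimension $d_\G=\sum_{S\in\Sset(\G)}\prod_{v\in S}(|\X_v|-1)$ \citep{er14}. We say that $\G$ has \emph{table size} at most $L$ if $|\X_{H\cup\tail(H)}|\le L$ for every head $H$.

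Parts (i) and (ii) of the next result are from \citet{he20}. Part (iii) combines (i) with Lemma~7.3 of \citet{er13}.

\begin{proposition}\label{prop:known}
Let $\G$ be a MAG.
\begin{itemize}
\item[(i)] Its heads of size two are exactly the pairs joined by a bidirected edge.
\item[(ii)] $\Sset(\G)$ determines the Markov equivalence class of $\G$. A nonempty set $S$ lies outside $\Sset(\G)$ if and only if two vertices $v,v'\in S$ are m-separated by a set containing $S\setminus\{v,v'\}$.
\item[(iii)] If $\G$ is not simple, it contains a path $v_1\leftrightarrow v_2\leftrightarrow v_3$ on which no vertex is an ancestor of another.
\end{itemize}
\end{proposition}

\subsection{The refined Markov property and the entropy score}

The \emph{refined Markov property} of \citet{imsets} is a list of independences that defines $\M(\G)$ and has one entry for each head. For each vertex $i$ it contains:
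\begin{itemize}
\item[(a)] $i\indep[i-1]\setminus\mb(i,[i])\mid\mb(i,[i])$, which accounts for the head of the district of $i$ in $[i]$;
\item[(b)] for every other head $H'$ with largest vertex $i$, one statement
\[
i\indep \big(H\cup\tail(H)\big)\setminus\big(M\cup\{i,k\}\big)\mid M,\qquad M=\mb(i,\an(H)-k).
\]
Here $H$ is a head with largest vertex $i$, $k\in H-i$, and $H'$ is the head of the district of $i$ in $\an(H)-k$.
\end{itemize}
The rule that selects $(H,k)$ for a given $H'$ will not matter.

We write $\Ent$, $\MI$, $\KL$ and $\TV$ for entropy, mutual information, divergence and total variation distance, with natural logarithms.

\begin{definition}
The \emph{entropy score} $s_\G(P)$ is the sum of $\MI_P(A;B\mid C)$ over the statements $A\indep B\mid C$ in this list. We also put
\[
\Delta_\G(P)=\inf_{Q\in\M(\G)}\KL(P\,\|\,Q),\qquad \TV(P,\G)=\inf_{Q\in\M(\G)}\TV(P,Q).
\]
\end{definition}

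Let $\hat P$ be the empirical distribution of $N$ independent observations. Up to terms that do not depend on the graph, and with signs chosen so that smaller is better, the criterion of \citet{fast} and the BIC are respectively
\begin{equation}\label{eq:scores}
2Ns_\G(\hat P)+d_\G\log N\qquad\text{and}\qquad 2N\Delta_\G(\hat P)+d_\G\log N .
\end{equation}
All our results hold for every choice of topological order.

We use Pinsker's inequality $2\TV^2\le\KL$ and one other standard fact. Among distributions that factorize according to a DAG, the divergence from $P$ is minimized by the product of the conditionals of $P$. In particular, $\MI_P(A;B\mid C)\le\KL(P\,\|\,Q)$ whenever $A\indep B\mid C$ under $Q$.

\section{Scoring simple MAGs}\label{sec:simple}

In this section $\G$ is a simple MAG with $b$ bidirected edges, and $P$ is an arbitrary distribution.

\subsection{Ancestral margins}

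Fix a version of each conditional distribution of $P$, choosing it arbitrarily on conditioning events of probability zero. For an ancestral set $A$, write $A_v=A\cap[v]$ and define
\[
g_A(x_A)=\prod_{v\in A}P(x_v\mid x_{\mb(v,A_v)}).
\]
This is a probability distribution on $\X_A$. Put
\[
\kappa(A)=\KL(P_A\,\|\,g_A)=\sum_{v\in A}\Ent(v\mid\mb(v,A_v))-\Ent(A).
\]
The statements of type (a) contribute $\kappa(V)$ to the score.

Suppose there are $r$ heads of size two with largest vertex $i$. Together with $\{i\}$ they give $r$ statements of type (b). There are only $r$ possible pairs $(H,k)$, and each determines $H'$, so every pair is used. Therefore
\begin{equation}\label{eq:simple}
s_\G(P)=\kappa(V)+\sum_{k\leftrightarrow i,\ k<i}\gamma(k,i),
\end{equation}
where
\[
\gamma(k,i)=\Ent\big(i\mid\mb(i,\an(\{k,i\})-k)\big)-\Ent\big(i\mid\tail(\{k,i\})\big)\ \ge 0 .
\]

\begin{example}
For $1\to3\leftrightarrow4\leftarrow2$ we have $\kappa(V)=\MI(1;2)+\MI(3;2\mid1)$ and $\gamma(3,4)=\MI(4;1\mid2)$. The distribution $g_V$ satisfies the first two independences, but in general not the third.
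\end{example}

The score controls every ancestral margin, with no loss in the constant.

\begin{lemma}\label{lem:kappa}
For every ancestral set $A$, we have $\kappa(A)\le s_\G(P)$.
\end{lemma}
\begin{proof}
Let $k\in A$ have no children in $A$. Let $J$ be the set of $v\in A$ with $v>k$ that lie in the same district of $A_v$ as $k$. For $v\in J$, both $k$ and $v$ belong to the head of that district. Since $\G$ is simple, the head is $\{k,v\}$. With $T_v=\tail(\{k,v\})$, this gives
\[
\mb(v,A_v)=T_v\cup\{k\},\qquad \mb(k,A_v)=T_v\cup\{v\},\qquad \mb(v,A_v-k)=\mb(v,\an(\{k,v\})-k).
\]
Deleting $k$ does not change $\mb(v,A_v)$ for $v\notin J\cup\{k\}$. Hence
\begin{equation}\label{eq:step}
\kappa(A-k)-\kappa(A)=\Ent(k\mid A-k)-\Ent(k\mid\mb(k,A_k))+\sum_{v\in J}\big\{\gamma(k,v)+\MI(k;v\mid T_v)\big\}.
\end{equation}

As $v$ increases from $k$ to $n$, the blanket $\mb(k,A_v)$ changes only at $v\in J$. For such $v$ we have $\mb(k,A_{v-1})\subseteq T_v$, so
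\[
\MI(k;v\mid T_v)\le\Ent(k\mid\mb(k,A_{v-1}))-\Ent(k\mid\mb(k,A_v)).
\]
The right-hand sides telescope to $\Ent(k\mid\mb(k,A_k))-\Ent(k\mid\mb(k,A))$. Also $\Ent(k\mid\mb(k,A))\ge\Ent(k\mid A-k)$. Thus \eqref{eq:step} gives
\[
\kappa(A-k)\le\kappa(A)+\sum_{v\in J}\gamma(k,v).
\]

Any ancestral set is reached from $V$ by deleting the other vertices in decreasing order, and each has no children when it is deleted. Each $\gamma(k,v)$ is then used at most once. The claim follows from \eqref{eq:simple}.
\end{proof}

\subsection{A closed-form fit}

If $v\in D\in\D(A)$, then the district of $v$ in $A_v$ is its district in $D\cap[v]$. So the function
\[
p_D(x_{\bar D})=\prod_{v\in D}P(x_v\mid x_{\mb(v,A_v)})
\]
depends on the ancestral district $D$ but not on $A$, and $g_A=\prod_{D\in\D(A)}p_D$.

The distributions $g_A$ have the factorization required by Lemma~\ref{lem:factor}, but they need not be margins of one another. To repair this, we first decrease the $p_D$ until the required equalities hold as inequalities. We then put the missing mass back.

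\medskip
\noindent\textbf{Algorithm \texttt{FIT}.} Process the ancestral districts $D$ in order of increasing size. Let $i$ be the largest vertex of $D$, so that $\head(D)$ is either $\{i\}$ or $\{k,i\}$ for some $k<i$.
\begin{enumerate}
\item If $\head(D)=\{i\}$, set $\rho_D=1$. Otherwise set
\[
\rho_D=\min\bigg\{1,\ \frac{\prod_{E\in\D(D-k)}p_E}{\sum_{x_k}p_D}\bigg\},
\]
with $\rho_D=1$ where the denominator is zero.
\item Set $\ell_D=p_D\prod_{E\subseteq D}\rho_E$, where the product is over all ancestral districts contained in $D$.
\item For each $h\in\head(D)$, set $f_h=\prod_{E\in\D(D-h)}q_E-\sum_{x_h}\ell_D$.
\item If $\head(D)=\{i\}$, set $q_D=\ell_D+f_i/|\X_i|$. Otherwise set $q_D=\ell_D+f_kf_i/\sum_{x_i}f_k$, with $0/0=0$.
\end{enumerate}
Return $Q=\prod_{D\in\D(V)}q_D$.
\medskip

There are $n+b$ ancestral districts. So if the table size is at most $L$, the factors of $Q$ are obtained from the margins $P_{\bar D}$ by a number of arithmetic operations polynomial in $n$ and $L$.

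\begin{proposition}\label{prop:fit}
The output $Q$ belongs to $\M(\G)$. Moreover $Q\ge g_V\prod_E\rho_E$ pointwise, where $E$ ranges over all ancestral districts.
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{eq:sub}
\sum_{x_h}\ell_D\le\prod_{E\in\D(D-h)}\ell_E\qquad\text{for } h\in\head(D).
\end{equation}
Let $\omega$ be the product of $\rho_F$ over the ancestral districts $F\subseteq D-h$. It does not depend on $x_h$. Each such $F$ lies in exactly one member of $\D(D-h)$, so the right-hand side of \eqref{eq:sub} is $\omega\prod_{E\in\D(D-h)}p_E$.

If $h=i$, then $\ell_D\le\omega p_D$ and $\sum_{x_i}p_D=\prod_{E\in\D(D-i)}p_E$. If $h=k$, then $\ell_D\le\omega\rho_Dp_D$, the factor $\rho_D$ does not depend on $x_k$, and $\rho_D\sum_{x_k}p_D\le\prod_{E\in\D(D-k)}p_E$. In both cases \eqref{eq:sub} follows.

Next we show by induction on $|D|$ that
\begin{equation}\label{eq:exact}
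q_D\ge\ell_D\qquad\text{and}\qquad\sum_{x_h}q_D=\prod_{E\in\D(D-h)}q_E\quad\text{for } h\in\head(D).
\end{equation}
By \eqref{eq:sub} and the induction hypothesis, $f_h$ is a nonnegative function of $x_{\bar D-h}$. This settles the case $\head(D)=\{i\}$.

Suppose $\head(D)=\{k,i\}$. The vertex $i$ lies in the head of its district in $D-k$, and it is not a parent of any vertex of $D$. The same holds with $i$ and $k$ exchanged. So the induction hypothesis gives
\[
\sum_{x_i}f_k\;=\prod_{F\in\D(D\setminus\{k,i\})}q_F-\sum_{x_k,x_i}\ell_D\;=\;\sum_{x_k}f_i .
\]
Where this common value is zero, both $f_k$ and $f_i$ vanish. Hence the term added to $\ell_D$ in Step~4 is nonnegative, sums over $x_k$ to $f_k$, and sums over $x_i$ to $f_i$. This proves \eqref{eq:exact}.

Finally, a vertex with no children in an ancestral set lies in the head of its district, and occurs in no other factor. Summing out such vertices one at a time, \eqref{eq:exact} gives $Q_A=\prod_{D\in\D(A)}q_D$ for every ancestral $A$. Taking $A=\emptyset$ shows that $Q$ has total mass one, and Lemma~\ref{lem:factor} gives $Q\in\M(\G)$. The lower bound follows from $q_D\ge\ell_D$.
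\end{proof}

\subsection{Comparison with the likelihood}

\begin{theorem}\label{thm:main}
Let $\G$ be a simple MAG with $b$ bidirected edges, and let $P$ be any distribution on finite state spaces. Write $s=s_\G(P)$, and let $Q$ be the output of {\upshape\texttt{FIT}}. Then
\[
\frac{s}{b+1}\;\le\;\Delta_\G(P)\;\le\;\KL(P\,\|\,Q)\;\le\;(b+1)s+b\sqrt{2s}.
\]
\end{theorem}
\begin{proof}
Any $R\in\M(\G)$ factorizes as $\prod_iR(x_i\mid x_{\mb(i,[i])})$, so $\KL(P\,\|\,R)\ge\kappa(V)$. It also satisfies each statement of type (b), so $\KL(P\,\|\,R)\ge\gamma(k,i)$. The first inequality now follows from \eqref{eq:simple}. The second holds because $Q\in\M(\G)$.

All the $p_E$ and $\rho_E$ are positive on the support of $P$. By Proposition~\ref{prop:fit},
\begin{equation}\label{eq:kl}
\KL(P\,\|\,Q)\le\kappa(V)+\sum_E\E_P\log(1/\rho_E).
\end{equation}
Only the $b$ ancestral districts with heads of size two contribute to the sum.

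Let $E$ have head $\{k,i\}$, with $k<i$. Put $A=\an(E)$, $B=A-k$ and $g'=\sum_{x_k}g_A$. The factors of the other districts of $A$ are common to $g_B$ and $g'$. Hence $\rho_E=\min\{1,g_B/g'\}$ on the support of $P$, and there
\[
\log\frac1{\rho_E}\;\le\;\Big(\log\frac{g'}{P_B}\Big)_++\Big(\log\frac{P_B}{g_B}\Big)_+
=\;\Big(\log\frac{g'}{P_B}\Big)_++\log\frac{P_B}{g_B}+\Big(\log\frac{g_B}{P_B}\Big)_+ .
\]
For any distribution $g$ on $\X_B$, the inequality $\log z\le z-1$ gives $\E_P(\log(g/P_B))_+\le\TV(P_B,g)$. Also $\TV(P_B,g')\le\TV(P_A,g_A)$. By Pinsker's inequality and Lemma~\ref{lem:kappa},
\[
\E_P\log(1/\rho_E)\le\sqrt{\kappa(A)/2}+\kappa(B)+\sqrt{\kappa(B)/2}\le s+\sqrt{2s}.
\]
Substituting this into \eqref{eq:kl} completes the proof.
\end{proof}

The theorem applies to $\hat P$, including when it has empty cells. It therefore compares the first terms of the two criteria in \eqref{eq:scores} on every data set.

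\subsection{Learning without faithfulness}

Write $\psi_b(s)=(b+1)s+b\sqrt{2s}$. For $N\ge3$ and $0<\delta<1$, put
\[
\xi=\frac LN+(\log N)\sqrt{\frac{2\{n\log2+\log(2/\delta)\}}{N}} .
\]

\begin{corollary}\label{cor:learn}
Let $\mathfrak G$ be any collection of simple MAGs on $V$, each with at most $b$ bidirected edges and table size at most $L$. Let $\hat\G$ minimize $2Ns_\G(\hat P)+d_\G\log N$ over $\mathfrak G$. For every $P$, with probability at least $1-\delta$,
\[
\Delta_{\hat\G}(P)\le\psi_b\Big((b+1)\min_{\G\in\mathfrak G}\Delta_\G(P)+4n^2\xi+\frac{n^2L\log N}{2N}\Big).
\]
In particular, if $P$ lies in the model of some member of $\mathfrak G$, then a sample size polynomial in $n$, $L$, $1/\varepsilon$ and $\log(1/\delta)$ gives $\Delta_{\hat\G}(P)\le\varepsilon$ with that probability.
\end{corollary}
\begin{proof}
The empirical entropy of a table with at most $L$ cells has bias at most $L/N$ \citep{paninski}. It deviates from its mean by more than $z$ with probability at most $2\exp\{-Nz^2/(2\log^2N)\}$ \citep{antos}. By a union bound over at most $2^n$ sets, all these entropies are within $\xi$ of their true values with probability at least $1-\delta$.

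By \eqref{eq:simple}, $s_\G+\Ent(V)$ is a signed sum of such entropies, two for each vertex and four for each bidirected edge. This is at most $2n^2$ terms. So every difference $s_\G-s_{\G'}$ is estimated to within $4n^2\xi$. Each head contributes at most $L$ to $d_\G$, so $d_\G\le n^2L$. Hence for each $\G\in\mathfrak G$,
\[
s_{\hat\G}(P)\le s_\G(P)+4n^2\xi+\frac{n^2L\log N}{2N}.
\]
Now apply the upper bound of Theorem~\ref{thm:main} to $\hat\G$ and the lower bound to $\G$.
\end{proof}

We next consider the decision made in one step of the deleting phase of a greedy search.

\begin{definition}\label{def:deletion}
In the \emph{deletion problem} we are given $\varepsilon\in(0,1)$, two MAGs $\G^+$ and $\G$ of table size at most $L$, and independent samples from some $P\in\M(\G^+)$. The graph $\G$ is $\G^+$ with one edge removed. With probability at least $2/3$, we must answer `delete' if $P\in\M(\G)$ and `keep' if $\TV(P,\G)\ge\varepsilon$. \emph{Polynomial time} means polynomial in $n$, $L$ and $1/\varepsilon$.
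\end{definition}

\begin{corollary}\label{cor:delete}
When both graphs are simple, the deletion problem is solved in polynomial time by thresholding $s_\G(\hat P)-s_{\G^+}(\hat P)$.
\end{corollary}
\begin{proof}
Take $\delta=1/3$. Since $s_{\G^+}(P)=0$, the statistic is within $4n^2\xi$ of $s_\G(P)$, as in the previous proof. If $P\in\M(\G)$, then $s_\G(P)=0$. If $\TV(P,\G)\ge\varepsilon$, then $\psi_b(s_\G(P))\ge2\varepsilon^2$. As $\psi_b(s)\le2n^2\sqrt s$ for $s\le1$, this gives $s_\G(P)\ge\tau:=\varepsilon^4/n^4$. Choose $N$ so that $4n^2\xi<\tau/3$, and use the threshold $\tau/2$.
\end{proof}

\section{Scoring MAGs with larger heads}\label{sec:large}

A large head can be harmless in a particular graph. For example, a complete bidirected graph imposes no constraints at all. We show that every large head causes trouble once unconfounded covariates are added.

\begin{definition}
An \emph{extension} of a MAG $\G_0$ is obtained by adding new vertices, called \emph{covariates}, together with a DAG on the covariates and some directed edges from covariates into $\G_0$.
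\end{definition}

\begin{lemma}\label{lem:ext}
Every extension of $\G_0$ is a MAG. It has the same heads of size at least two as $\G_0$.
\end{lemma}
\begin{proof}
No bidirected edge is added, and the ancestral relations within $\G_0$ are unchanged. So only maximality needs proof.

Take an inducing path from $v$ to $v'$ with at least one interior vertex. Its first interior vertex is not an ancestor of $v$, so it is an ancestor of $v'$. Likewise its last interior vertex is an ancestor of $v$ and not of $v'$. If the first edge were directed out of $v$, then $v$ would be an ancestor of $v'$, and so would the last interior vertex. This is a contradiction, and the same argument applies to the last edge. All edges of the path are therefore bidirected. It is then an inducing path of $\G_0$, so its endpoints are adjacent.
\end{proof}

Thus Section~\ref{sec:simple} covers all extensions of a simple MAG, with a fixed value of $b$. Until Theorem~\ref{thm:hard}, we fix a MAG $\G_0$ on $n_0$ vertices that is not simple, and a path $v_1\leftrightarrow v_2\leftrightarrow v_3$ as in Proposition~\ref{prop:known}(iii). Implied constants may depend on $\G_0$.

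\subsection{An event that cannot be removed}

Let $\varphi$ be a system of constraints $C_1,\dots,C_m$ on Boolean variables $w_1,\dots,w_l$. Assume that each constraint involves at most three variables, and each variable occurs in at most four constraints. Assume also that at most half of the assignments satisfy $\varphi$.

We define binary covariates as follows. Let $w_1,\dots,w_l$, $u_1$ and $t_2$ be independent fair bits, and set
\begin{align*}
u_j&=u_{j-1}\quad(j\ge2),& r_j&=C_j(w)\vee\neg u_j,\\
y_1&=r_1,\qquad y_j=y_{j-1}\wedge r_j\quad(j\ge2),& t_1&=u_m\vee\neg t_2 .
\end{align*}
The parents of a covariate are the variables on the right of its equation. We write $t_3$ for the vertex $y_m$, and $t$ for the string $t_1t_2t_3$. Note that $t_3=1$ if $u_1=0$, whereas if $u_1=1$ then $t_3$ records whether $w$ satisfies $\varphi$.

Let $\G_\varphi$ be the extension of $\G_0$ with these covariates and the edges $t_i\to v_i$ for $i=1,2,3$; see Figure~\ref{fig:ladder}. Let $\G_\varphi^+$ have the additional edge $t_3\to v_1$. In both graphs, covariates have degree at most five and the table size for binary variables is at most $2^{n_0+3}$.

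\begin{figure}
\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=7mm,inner sep=0.5mm},>=stealth,x=15mm,y=13mm]
\foreach \j in {1,2,3}{
 \node[rv] (u\j) at (\j,2) {$u_{\j}$};
 \node[rv] (r\j) at (\j,1) {$r_{\j}$};
 \node[rv] (y\j) at (\j,0) {$y_{\j}$};
 \draw[->,very thick,blue] (u\j)--(r\j);
 \draw[->,very thick,blue] (r\j)--(y\j);}
\node[rv] (t1) at (4.2,2) {$t_1$};
\node[rv] (t2) at (4.2,1) {$t_2$};
\node[rv] (v1) at (5.4,2) {$v_1$};
\node[rv] (v2) at (5.4,1) {$v_2$};
\node[rv] (v3) at (5.4,0) {$v_3$};
\foreach \p/\q in {u1/u2,u2/u3,u3/t1,y1/y2,y2/y3,y3/v3,t2/t1,t1/v1,t2/v2}
 \draw[->,very thick,blue] (\p)--(\q);
\draw[<->,very thick,red] (v1)--(v2);
\draw[<->,very thick,red] (v2)--(v3);
\end{tikzpicture}
\caption{The graph $\G_\varphi$ for $m=3$, where $t_3=y_3$. The parents $w_i$ of the $r_j$ and the rest of $\G_0$ are not shown.}
\label{fig:ladder}
\end{figure}

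To complete the distribution $P_\varphi$, let the variables of $\G_0$ be fresh independent fair bits, with two exceptions:
\[
v_1=v_2\quad\text{if } t=110,\qquad\qquad v_3=v_2\quad\text{if } t_2=t_3=1 .
\]

\begin{proposition}\label{prop:gadget}
We always have $P_\varphi\in\M(\G_\varphi^+)$. If $\varphi$ is unsatisfiable, then $P_\varphi\in\M(\G_\varphi)$. If $\varphi$ is satisfiable, then $\TV(P_\varphi,\G_\varphi)\ge1/32$.
\end{proposition}
\begin{proof}
For the first two claims, delete all edges of $\G_0$ except $v_1\leftrightarrow v_2\leftrightarrow v_3$. This only adds m-separations, so it is enough to check the hypothesis of Lemma~\ref{lem:factor} in the resulting graphs.

Any ancestral set of covariates factorizes according to its DAG, and the isolated vertices are independent of everything else. The two exceptions in the definition of $P_\varphi$ never apply together. So, given the covariates, each $v_i$ is uniform and the pair $(v_1,v_3)$ is uniform. The conditional law of $(v_2,v_3)$ depends only on $(t_2,t_3)$, and those of $(v_1,v_2)$ and $(v_1,v_2,v_3)$ depend only on $t$. This gives the factorizations needed for $\G_\varphi^+$.

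If $\varphi$ is unsatisfiable, then $t=111$ has probability zero. The conditional law of $(v_1,v_2)$ then depends only on $(t_1,t_2)$, which gives the factorizations needed for $\G_\varphi$.

Now let $\varphi$ be satisfiable. Suppose that $Q\in\M(\G_\varphi)$ and $\eta=\TV(P_\varphi,Q)<1/32$. Let $x^*$ be a configuration of the covariates in which $w$ satisfies $\varphi$ and all other covariates equal one. For each covariate, consider the event that it and its parents agree with $x^*$. Under $P_\varphi$ this event has probability:
\begin{itemize}
\item $1/2$ for $w_i$, $u_j$ and $t_2$, and $1/4$ for $t_1$;
\item at least $1/16$ for $r_j$;
\item at least $1/2$ for $y_j$, because it occurs whenever $u_1=0$.
\end{itemize}
All these events therefore have positive probability under $Q$. The covariate margin of $Q$ factorizes according to the DAG, so it gives $x^*$ positive probability. In particular, $Q(t=111)>0$.

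Let $\{i,j,k\}=\{1,2,3\}$. We claim that $\{t_i,t_j\}$ m-separates $t_k$ from $\{v_i,v_j\}$ in $\G_\varphi$. The vertex $v_k$ is not an ancestor of $v_i$, $v_j$ or any covariate, so an m-connecting path avoids it. The path must then enter $\G_0$ by $t_i\to v_i$ or $t_j\to v_j$, and it is blocked at the tail of that edge.

Hence the law of $(v_i,v_j)$ given $t$ under $Q$ does not depend on $t_k$. Under $P_\varphi$, the values $110$, $011$ and $101$ of $t$ have probabilities at least $1/8$, $1/4$ and $1/4$. Given these values we have, respectively, $v_1=v_2$, $v_2=v_3$, and $v_1\ne v_3$ with probability $1/2$. It follows that
\begin{align*}
Q(v_1\ne v_2\mid t=111)&=Q(v_1\ne v_2\mid t=110)\le8\eta,\\
Q(v_2\ne v_3\mid t=111)&=Q(v_2\ne v_3\mid t=011)\le4\eta,\\
Q(v_1\ne v_3\mid t=111)&=Q(v_1\ne v_3\mid t=101)\ge\tfrac12-4\eta .
\end{align*}
The third event is contained in the union of the first two. So $1/2\le16\eta$, a contradiction.
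\end{proof}

The mode $u_1=0$ is what keeps the distance constant. Without it, the event $y_j=1$ could be rare, and $Q$ could remove it by a small change to one conditional distribution.

\subsection{Entropies do not determine the fit}

\begin{theorem}\label{thm:twins}
Let $\G_0$ be a MAG on $n_0$ vertices that is not simple, and let $m\ge4$ be even. There is an extension $\G$ of $\G_0$ on $n=4m+2+n_0$ vertices, whose covariates have degree at most four, and there are binary distributions $P$ and $P'$ such that
\[
P'\in\M(\G),\qquad\TV(P,\G)\ge\frac1{32},\qquad\max_{S\subseteq V}\big|\Ent_P(S)-\Ent_{P'}(S)\big|\le n\,2^{1-m/2}.
\]
In particular, $s_\G(P)=O(n^22^{-n/8})$, while $\Delta_\G(P)\ge1/512$.
\end{theorem}
\begin{proof}
Take $l=m$ and the constraints $C_j:\ w_j=w_{j+1}$, with $w_{m+1}=w_1$. Let $\G$ and $P$ be the resulting graph and distribution. Let $P^j$ be the distribution obtained by negating $C_j$, which does not change the graph, and put $P'=P^m$. The original system is satisfiable and the modified ones are not. So the first two claims follow from Proposition~\ref{prop:gadget}.

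Complementing $w_{j+1},\dots,w_m$ turns $P^j$ into $P^m$. Hence all the $P^j$ have the same entropies.

For $j>m/2$, generate $P$ and $P^j$ from the same fair bits. Let $F$ be the event that $u_1=1$ and $C_1,\dots,C_{m/2}$ all hold. It has probability $2^{-1-m/2}$. Outside $F$, both samples have $y_k=\neg u_1$ for all $k\ge m/2$. They then agree in every coordinate, except that $r_j$ is complemented when $u_1=1$.

Fix $S\subseteq V$. If $r_j\notin S$ for some $j>m/2$, then the samples from $P$ and $P^j$ agree on $S$ outside $F$.

Otherwise $S$ contains every $r_j$ with $j>m/2$. Let $\hat u$ indicate that $r_j=0$ for some $j$ with $m/2<j<m$. Then $\hat u=u_1$ except with probability $2^{-m/2}$. Complementing $r_m$ when $\hat u=1$ is a bijection of $\X_S$. It turns the sample from $P_S$ into the sample from $P^m_S$, except with probability at most $\alpha=2^{1-m/2}\le1/2$.

In both cases, Fano's inequality bounds the difference of the entropies by
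\[
\alpha n\log2+\alpha\log(e/\alpha)\le\alpha n .
\]
Finally, $s_\G$ is a signed sum of $O(n)$ entropies and $s_\G(P')=0$, which gives the bound on $s_\G(P)$. The bound on $\Delta_\G(P)$ is Pinsker's inequality.
\end{proof}

The theorem does not depend on the choice of Markov property. Any rule that sees only entropies needs them to exponential accuracy in order to tell $P$ from $P'$.

\subsection{The optimum of the score}

The gap also affects which graph is selected. In the next result both criteria in \eqref{eq:scores} are evaluated at the true distribution, so estimation error plays no part and $N$ only sets the weight of the penalty.

\begin{proposition}\label{prop:optimum}
Let $\G_0$ be a MAG that is not simple. There are constants $c,K>0$ such that the following holds for infinitely many $n$. There is a distribution $R$ on $n$ variables, each with at most $K$ states, that is Markov to an extension of $\G_0$ and has these properties whenever $n^2\le N\le2^{n/9}$:
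\begin{itemize}
\item[(i)] every minimizer $\hat\G$ of $2Ns_{\G'}(R)+d_{\G'}\log N$ over all MAGs $\G'$ has $\TV(R,\hat\G)\ge c$;
\item[(ii)] every minimizer $\hat\G$ of $2N\Delta_{\G'}(R)+d_{\G'}\log N$ over all MAGs $\G'$ has $\Delta_{\hat\G}(R)=O(n\log N/N)$.
\end{itemize}
\end{proposition}
\begin{proof}
Take $\G$ and $P$ from the proof of Theorem~\ref{thm:twins}, and let $\G^+$ be $\G$ with the edge $t_3\to v_1$ added. For each $S\in\Sset(\G)$ with $|S|\ge2$, give each vertex of $S$ one extra bit. Let these bits be uniform subject to having even sum, and independent of everything else. Call the resulting distribution $R$. Each vertex receives boundedly many bits, so $d_\G$ and $d_{\G^+}$ are $O(n)$.

The bits for $S$ contribute $\log2$ to $\MI(A;B\mid C)$ if $S\subseteq A\cup B\cup C$ and $S$ meets both $A$ and $B$. Otherwise they contribute zero. By Proposition~\ref{prop:known}(ii), they are Markov to a MAG $\G'$ exactly when $S\in\Sset(\G')$. If they are not, they violate a statement of the refined Markov property and so add at least $\log 2$ to its score. Therefore $R\in\M(\G^+)$, which gives (ii) by comparison with $\G^+$. Also
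\[
s_\G(R)=s_\G(P),\qquad\text{and}\qquad s_{\G'}(R)\ge\log2\ \text{ unless }\Sset(\G)\subseteq\Sset(\G').
\]

For large $n$ and $N$ in the stated range, the value of the criterion in (i) at $\G$ is less than $(d_\G+1)\log N$. This in turn is less than $2N\log2$. So a minimizer has $\Sset(\hat\G)\supseteq\Sset(\G)$ and $d_{\hat\G}\le d_\G$. It follows that $\hat\G$ is Markov equivalent to $\G$.

It remains to bound $\TV(R,\G)$. The extra bits of any five vertices are all zero with probability at least some constant $\theta>0$. Repeat the proof of Proposition~\ref{prop:gadget}, requiring in $x^*$ and in each event on covariates that the extra bits of those covariates be zero. Each lower bound on a probability is multiplied by $\theta$, and nothing else changes. Hence $\TV(R,\G)\ge\theta/32$.
\end{proof}

\subsection{The complexity of deleting an edge}

\begin{theorem}\label{thm:hard}
Let $\G_0$ be any MAG, and consider the deletion problem for pairs of extensions of $\G_0$.
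\begin{itemize}
\item[(i)] If $\G_0$ is simple, the entropy score solves it in polynomial time.
\item[(ii)] If $\G_0$ is not simple, no randomized algorithm solves it in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. This holds even for binary variables, covariates of degree at most five, constant table size and $\varepsilon=1/32$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:ext} and Corollary~\ref{cor:delete}.

For (ii), satisfiability is NP-complete for formulas with three variables in each clause and at most four occurrences of each variable \citep{tovey}. Given such a formula, add a unit clause on a new variable, so that at most half of the assignments satisfy the resulting system $\varphi$. The graphs $\G_\varphi$ and $\G_\varphi^+$ can be built in polynomial time, and $P_\varphi$ can be sampled exactly in polynomial time from fair bits.

By Proposition~\ref{prop:gadget}, this is an instance of the deletion problem. Its answer is `keep' if $\varphi$ is satisfiable and `delete' otherwise. A polynomial-time algorithm would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
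\end{proof}

\begin{remark}
The obstacle in (ii) is computational. Any $P\in\M(\G^+)$ factorizes as $\prod_iP(x_i\mid x_{\mb(i,[i])})$. Estimating these conditionals by the usual add-one rule gives a distribution whose expected divergence from $P$ is at most $nL/(N+1)$. So for any head size, $O(nL/\varepsilon^2)$ samples followed by an exhaustive search of $\M(\G)$ solve the deletion problem.
\end{remark}

\section{Conclusion and future work}\label{sec:end}

A bound on head size was introduced by \citet{fast} to make the entropy score fast. For finite state spaces, it also determines whether a small score guarantees a good fit. With heads of size at most two, the score and the divergence to the model bound each other polynomially. Any larger head, together with suitable covariates, allows an exponential gap and makes the decision to delete one edge NP-hard.

The dichotomy is between families of extensions, and we have not classified individual graphs. Corollary~\ref{cor:learn} concerns the minimizer of the score, and does not say that a greedy search will find it. We have also not tried to optimize the dependence on $b$ in Theorem~\ref{thm:main}.

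The distribution $P'$ in Theorem~\ref{thm:twins} and the `delete' instances in Theorem~\ref{thm:hard} have zeros, and those statements use the full conditional independence model. We do not claim them for its strictly positive part. The failure of the entropy score itself does not depend on this choice, since a distribution that is far from $\M(\G)$ is also far from every subset of it.

The examples suggest how the score might be improved for larger heads. Conditional distributions estimated at common values of a tail can be incompatible at a value that never appears in the data. The likelihood detects this, whereas a mutual information gives the unseen value almost no weight. It would be useful to know how much of the gap is closed by adding such compatibility checks to the score.

\end{document}
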